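# A Cube-Root Law for Robust Outlier Arm Identification

Claude

*Autonomous unpublished manuscript*

## Abstract

In Robust Outlier Arm Identification (ROAI), a learner must find the arms whose means exceed the median of all $n$ means by more than $k$ median absolute deviations. Zhu, Katariya and Nowak (2020) gave a gap-based sample complexity bound and matched it on a special family of instances. We determine how far their bound can be improved while keeping each structural property of their algorithms.

Elimination algorithms cannot improve it, beyond logarithmic factors, on any instance with an arm close to the threshold. Now suppose that the nearest arms on the two sides of the threshold are comparably close to it. Then algorithms that certify their answer with one confidence interval per arm can save a factor of order $n^{2/3}$, and no more. Algorithms that remain valid under arbitrary dependence between arms can save a factor of order $n/\min\{n,\log(1/\delta)\}^{1/3}$ for $\delta\le1/n$, and no more. Unrestricted algorithms can save a factor of order $n$. A single instance attains all four rates. On it, the optimal cost under arbitrary dependence grows like $\log^{4/3}(1/\delta)$ throughout $e^{-n}\le\delta\le1/n$.

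## 1 Introduction

Many fixed-confidence bandit algorithms follow one design. They keep a confidence interval for each arm, make the intervals simultaneously valid by a union bound, and stop when the intervals determine the answer. Elimination algorithms also discard arms permanently. For best-arm and top-arm identification, these choices cost only logarithmic factors (Even-Dar et al., 2006; Kalyanakrishnan et al., 2012; Kaufmann et al., 2016).

Zhu et al. (2020) applied this design to outlier detection, with a threshold built from the median and the median absolute deviation (MAD) of the means. Their lower bound matches their upper bound when the median and the MAD are each attained by a single, well-separated arm, and several arms lie near the threshold. They leave a tight instance-dependent lower bound open. The missing case includes the instances on which their bound is largest, where many arms crowd around the median.

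We show that on such instances the design choices have different polynomial prices, and we find these prices up to constants. The exponents come from the nested form of the threshold. The MAD is measured from the median, so an error in the median can be cancelled by the error it causes in the MAD. An algorithm can use this cancellation to leave the median unresolved, but verifying the cancellation costs samples. The balance between the two costs gives a cube root.

### 1.1 Contributions and Paper Organization

Let $\Delta$ be the smallest distance from an arm to the threshold, and let $L=\log(1/\delta)$. For fixed $k$ and up to logarithms, the bound of Zhu et al. is $hL/\Delta^2$, where $h\in[1,n]$ is an effective number of hard arms. The table summarizes our results under the conditions stated in Section 5.

| Class of algorithms | Lower bound, in units of $L/\Delta^2$ | Largest saving over $hL/\Delta^2$ |
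|---|---|---|
| Elimination | $h$ | $\Theta(1)$ |
| Interval-certifying | $h^{1/3}$ | $\Theta(n^{2/3})$ |
| Dependence-proof | $\min\{h,L\}^{1/3}$ | $\Theta(n/\min\{n,L\}^{1/3})$ |
| Unrestricted | $1$ | $\Theta(n)$ |

Section 2 defines the classes. Sections 3 and 4 present and analyze an algorithm that exploits cancellation. Section 5 gives the lower bounds, which need no separation at the median or the MAD and hold even for algorithms tailored to the instance. Section 6 constructs instances on which they are all tight. Proofs are in the Appendix.

### 1.2 Related Work

Bandit outlier detection with a mean-and-standard-deviation threshold was studied by Zhuang et al. (2017) and Zhang et al. (2020). The closest work to ours is Zhu et al. (2020).

For unrestricted algorithms and $\delta\to0$, the cost of general identification problems has a variational description (Garivier and Kaufmann, 2016; Chen et al., 2017; Degenne and Koolen, 2019). Chen et al. also show that gap-based bounds can lose a factor $n$ in combinatorial problems, so the last row of our table follows a known pattern. The variational bounds cannot give the first three rows, since on our example unrestricted algorithms are faster. Tirinzoni and Degenne (2022) study the elimination of hypotheses, which differs from the permanent elimination of arms.

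Stopping when the answer is constant on a confidence box is the rule of Huang et al. (2018). Deterministic interval uncertainty has been studied for the median (Feder et al., 2000) and for $k$-sigma outlier rules (Kreinovich et al., 2003). Xu et al. (2021) study bandit multiple testing with dependent arms, in a different dependence model.

We use three borrowed tools: change of measure (Kaufmann et al., 2016), bracketing a median by the quantiles of a subsample (Floyd and Rivest, 1975), and the standard completion of a partial coupling. Truncated likelihood ratios also appear in the bandit lower bounds of Simchowitz et al. (2017).

## 2 Problem Setting and Notations

There are $n=2m-1\ge3$ arms. Arm $i$ carries an i.i.d. $\mathcal N(y_i,1)$ sequence, and each pull reveals its next entry. Under $\mathbb P_y$ the sequences are independent. An algorithm may use an independent random seed. We fix $k\ge2$, assume $\delta\le0.01$, and write $L=\log(1/\delta)$. The constants $c_k,C_k$, and those in $O(\cdot)$ and $\Theta(\cdot)$, depend only on $k$.

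For $z\in\mathbb R^n$, define
$$\mu(z)=\operatorname{med}_i z_i,\qquad R_z(x)=\operatorname{med}_i|z_i-x|,\qquad D(z)=R_z(\mu(z)),$$
$$\theta(z)=\mu(z)+kD(z),\qquad S(z)=\{i:z_i>\theta(z)\}.$$
An *instance* is a vector with no coordinate equal to its threshold. Instances are dense. Indeed, when the coordinates are distinct, $\theta(z)=(1\pm k)z_p\mp kz_q$ for some $p\ne q$, so $z_i=\theta(z)$ is a nontrivial linear equation. An algorithm is *$\delta$-PAC* if, on every instance $z$, it stops and returns $S(z)$ with probability at least $1-\delta$.

We omit the argument when it is the true instance $y$. The *critical points* are $\mu-D$, $\mu$, $\mu+D$ and $\theta$. Let $d_i$ be the distance from $y_i$ to the nearest one, and put
$$\Delta=\min_i|y_i-\theta|,\qquad \Delta_i^*=\max\{\Delta,d_i\},\qquad h=\Delta^2\sum_i(\Delta_i^*)^{-2}.$$
The $\Delta_i^*$ are the gaps of Zhu et al. Their Theorems 1 and 2 state that `ROAIElim` and `ROAILUCB` are $\delta$-PAC and, with probability at least $1-\delta$, use
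$$O\Big(\sum_i(\Delta_i^*)^{-2}\log\frac{nk}{\delta\Delta_i^*}\Big)\tag{1}$$
pulls. (We read (1) for gaps at most $1$, and double their confidence radius to accommodate unit variance.)

Let $\tau$ be the total number of pulls. The *cost* $T$ of an algorithm on $y$ is the least integer with $\mathbb P_y(\tau\le T)\ge0.99$. Since $T\le100\,\mathbb E_y\tau$, a lower bound on $T$ applies to both expected and high-probability sample complexity.

**Definition 1.** A $\delta$-PAC algorithm is:

- an *elimination algorithm* if it works in rounds, pulls every active arm once per round, and never reactivates an arm. Its rules for discarding, stopping and answering are arbitrary.
- *interval-certifying* if it returns, with its answer $\hat S$, a product of intervals $B=\prod_iI_i$ on which $S(\cdot)=\hat S$, and $\mathbb P_z(\tau<\infty,\ z\notin B)\le\delta$ for all $z\in\mathbb R^n$. The intervals may be unbounded and may depend on all the data.
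- *dependence-proof* if it is $\delta$-PAC under every joint law of the sequences for which each sequence, taken alone, is i.i.d. $\mathcal N(z_i,1)$.

The last notion allows dependence between any entries of different sequences, so it is stronger than validity under martingale noise. It is the guarantee that a union bound over arms provides. The analysis of Zhu et al. is deterministic after such a union bound. In particular, `ROAILUCB` is interval-certifying and dependence-proof, while `ROAIElim` is an elimination algorithm.

**Definition 2.** An instance is *two-sided* if the nearest arms $a$ below and $b$ above the threshold satisfy $\theta-2\Delta\le y_a<\theta<y_b\le\theta+2\Delta$.

If $x$ were used in place of the median, the threshold would be
$$\varphi(x)=x+kR_y(x).$$
This function is $(k+1)$-Lipschitz, equals $\theta$ at $\mu$, and tends to $+\infty$ in both directions. For a two-sided instance, the *plateau* is the largest interval containing $\mu$ on which $y_a\le\varphi\le y_b$. We set
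$$\Lambda=1+\frac{\text{length of the plateau}}{\Delta},\qquad \Psi(g,\Lambda)=\max\{g^{1/3},\,g/\Lambda^2\}.$$

## 3 Algorithms

Our procedure, `TwoSpeed`, has a parameter $\lambda\ge1$. It locates the median $\lambda$ times less accurately than it locates the arms near the other critical points.

### 3.1 Construction of Confidence Intervals

After $s$ pulls of an arm, form the interval of radius $\beta_s=\sqrt{2\log(8ns^2/\delta)/s}$ around its empirical mean. Let $I_i$ be the intersection of all such intervals for arm $i$, and let $B=\prod_iI_i$. To *refine* an arm to $\epsilon$ is to pull it until $\beta_s\le\epsilon$.

Given $q$ intervals, with $q$ divisible by $5$, their *bracket* runs from the $(2q/5)$-th smallest left endpoint to the $(2q/5)$-th largest right endpoint. In stage $j$, with $\epsilon=2^{-j}$, we obtain an interval for the median by one of three rules. Subsample sizes are rounded up to a multiple of $5$.

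- **All.** Refine every arm to $\lambda\epsilon$. Use the interval from the median left endpoint to the median right endpoint.
- **Subset.** Before stage $0$, draw $50\log(8/\delta)$ arms uniformly with replacement. Refine these arms to $\lambda\epsilon$ and use the bracket of their intervals.
- **Pooled** (with $\lambda=1$). Draw $200\log(16(j+1)^2/\delta)$ arms afresh, uniformly with replacement. For each draw, let $Y$ be the average of $4/\epsilon^2$ new pulls. Use the bracket of the intervals $[Y-\epsilon,Y+\epsilon]$.

### 3.2 The Procedure

Initially every arm is active and $\mathcal C=\mathbb R$. For $j=0,1,2,\dots$ and $\epsilon=2^{-j}$:

1. Refine every active arm to $\epsilon$.
2. Intersect $\mathcal C$ with the interval given by the chosen rule. Abort without an answer if $\mathcal C$ or $B$ is empty.
3. Compute the intervals
$$\mathcal R=\{R_z(x):x\in\mathcal C,\ z\in B\},\qquad \mathcal T=\{x+kR_z(x):x\in\mathcal C,\ z\in B\}.$$
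4. If no $I_i$ meets $\mathcal T$, return the arms whose intervals lie above $\mathcal T$.
5. Deactivate arm $i$ if $I_i$ misses $\mathcal T$ and $\{|u-x|:u\in I_i,\ x\in\mathcal C\}$ misses $\mathcal R$.

For fixed $x$, the extreme values of $R_z(x)$ are the medians of the nearest and the farthest distances from $x$ to the $I_i$. Step 3 therefore only optimizes piecewise linear functions of one variable.

The complete algorithm alternates pulls between `TwoSpeed` and `ROAILUCB`, each run with $\delta/2$, and returns the first answer. Rewards are stored, and each procedure reads every sequence from its beginning. The bound (1) is thus retained on all instances.

## 4 Analysis

### 4.1 Correctness and Sample Complexity

**Theorem 1 (Correctness).** The complete algorithm is $\delta$-PAC with each rule. With All it is interval-certifying and dependence-proof. With Subset it is dependence-proof.

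Let $d_i'$ be the distance from $y_i$ to $\{\mu-D,\mu+D,\theta\}$.

**Theorem 2 (Sample Complexity).** Suppose that $\Delta\le1$ and
$$|\varphi(x)-\theta|\le\Delta/2\quad\text{whenever}\quad|x-\mu|\le\lambda\Delta/(2k+2).\tag{2}$$
For Subset and Pooled, suppose also that at most $0.3n$ means lie strictly on each side of $\mu$. Then, with probability at least $1-\delta$,
$$\tau\le C_k\log\frac{n}{\delta\Delta}\cdot\Big(n+\frac{g}{\lambda^2\Delta^2}+\sum_i\frac1{\max\{\Delta,d_i'/\lambda\}^2}\Big),$$
where $g=n$ for All, $g=L$ for Subset, and $g=1$ for Pooled.

### 4.2 Comparison to Previous Work

Zhu et al. obtain their threshold interval by adding the median interval to $k$ times the MAD interval. It is therefore never shorter than the median interval. Step 3 uses the same $x$ in both terms, so $\mathcal T$ can be about $\lambda$ times shorter than $\mathcal C$.

They also propose computing the threshold from a subset of the arms, which may change the outlier set. We use a subsample only to bracket the true median, so the target is unchanged.

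## 5 Lower Bounds

The first result matches (1), up to its logarithm, for elimination algorithms.

**Theorem 3.** On every instance with $\Delta<D/2$, every elimination algorithm has
$$T\ge\frac{hL}{9\Delta^2}.$$

The reason is that an arm near a critical point is, on a nearby instance, needed to arbitrarily high precision. Discarding it early is unsafe even when it turns out not to matter on $y$.

The second result limits what can be gained by giving up elimination.

**Theorem 4.** Let $y$ be any two-sided instance.

(a) Every $\delta$-PAC algorithm has $T\ge L/(16\Delta^2)$.

(b) Every interval-certifying algorithm has
$$T\ge c_k\,\Psi(h,\Lambda)\,L/\Delta^2.$$

(c) If $\delta\le1/n$, every dependence-proof algorithm has
$$T\ge c_k\,\Psi(\min\{h,L\},\Lambda)\,L/\Delta^2.$$

Part (a) is standard and is included for comparison. In part (c) the cost is measured under independent rewards, so it is paid even when no dependence is present.

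The term $h/\Lambda^2$ in (b) says that a long plateau is necessary for any substantial saving. The term $h^{1/3}$ limits the saving however long the plateau is. Informally, locating the median to within $w\Delta$ costs $h/w^2$ units of $L/\Delta^2$. Verifying cancellation over that range needs about $w$ precisely known arms. The sum $h/w^2+w$ is at least $h^{1/3}$.

Every instance in the lower-bound family of Zhu et al. (their Definition 1) is two-sided and has $\Delta<D/2$. Theorems 3 and 4 drop their separation requirement at the median and the MAD.

## 6 Instances Attaining the Bounds

Let $n\ge101$ and let $Q$ be an integer with $1\le Q\le n/100$. Put $\Delta=1/n$ and $\gamma=\Delta/(2k(k+1))$. The *comb instance* consists of:

- a core of $m-2Q-2$ arms at $0$;
- lower teeth at $l_j=-1+(k+1)j\gamma$ and upper teeth at $u_j=1+(k-1)j\gamma$, for $j=-Q,\dots,Q$;
- two arms at $k-\Delta$ and $k+\Delta$;
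- $m-2Q-3$ further arms, divided between $-3/2$ and $3/2$ as evenly as possible, with any extra arm at $-3/2$.

The two combs have different spacings. These are chosen so that raising the centre by $k\gamma$ lowers the MAD by $\gamma$.

**Theorem 5.** The comb instance is two-sided and has gap $\Delta<D/2$, $h=\Theta(n)$ and $\Lambda=\Theta(Q)$. For every $\delta\le1/n$, the optimal cost on it is as follows.

| Class of algorithms | Optimal cost |
|---|---|
| Elimination | $\Theta(nL/\Delta^2)$ |
| Interval-certifying | $\Theta(\Psi(n,Q)\,L/\Delta^2)$ |
| Dependence-proof | $\Theta(\Psi(\min\{n,L\},Q)\,L/\Delta^2)$ |
| Unrestricted | $\Theta(L/\Delta^2)$ |

The upper bounds hold with probability at least $1-\delta$.

Both terms of $\Psi$ are therefore tight. When $Q\ge n^{1/3}$, the algorithms attaining these bounds use only $n$, $k$ and $\delta$, and we obtain the table of Section 1.1. In that case the dependence-proof cost is $\Theta(L^{4/3}/\Delta^2)$ for all $\log n\le L\le n$.

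## 7 Conclusion

The gaps of Zhu et al. give the complexity of ROAI for elimination algorithms, up to logarithms, whenever $\Delta<D/2$. Without elimination, the effective number of hard arms on a two-sided instance can fall to its cube root. It can fall no further unless certification by per-arm intervals is also given up.

Two questions remain. Theorem 4 is tight in its parameters, but we do not claim that it is tight on each individual instance. We have also treated $k$ as a constant and have not determined the best dependence on it.

## Appendix A. Correctness Analysis: Proof of Theorem 1

In Appendices A and B, $\delta$ denotes the parameter passed to `TwoSpeed`.

**Lemma 1.** With probability at least $1-\delta$, we have $y\in B$ and $\mu\in\mathcal C$ at every stage. On the same event,
$$\mathcal C\subseteq[\mu-2\lambda\epsilon,\ \mu+2\lambda\epsilon]\tag{3}$$
after step 2 of every stage, provided that for Subset and Pooled the $0.3n$ condition of Theorem 2 holds. For All and Subset, these statements hold under arbitrary dependence between arms.

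*Proof.* The Gaussian tail bound, applied to each sequence separately, shows that $y$ ever leaves $B$ with probability at most $\sum_{i,s}\delta/(4ns^2)<\delta/2$. Otherwise, every arm refined to $\epsilon'$ has $I_i\subseteq[y_i-2\epsilon',y_i+2\epsilon']$. Monotonicity of the median now gives the claims for All.

For Subset, let $q$ be the number of draws. A draw has mean at most $\mu$ with probability at least $0.5$. Under the extra condition, it has mean below $\mu$ with probability at most $0.3$. By Hoeffding's inequality, at least $2q/5$ draws are of the first kind and fewer than $2q/5$ are of the second kind, each except with probability $e^{-q/50}\le\delta/8$. The first event puts the left end of the bracket at or below $\mu$. The second puts it at or above $\mu-2\lambda\epsilon$. The right end is symmetric.

For Pooled, the averages $Y$ in a stage are i.i.d. given the past. The noise in $Y$ exceeds $\epsilon$ in a given direction with probability below $0.05$. Hence $\mathbb P(Y-\epsilon\le\mu)\ge0.45$ and, under the extra condition, $\mathbb P(Y-\epsilon<\mu-2\epsilon)\le0.35$. The same four events now fail with probability at most $e^{-q/200}\le\delta/(16(j+1)^2)$ each. The total over all stages is below $\delta/2$. ∎

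If $y\in B$ and $\mu\in\mathcal C$, then $\theta\in\mathcal T$, so any answer returned is correct. With All, every $z\in B$ has $\mu(z)\in\mathcal C$, so the answer equals $S(z)$ throughout $B$. The coverage bound for $B$ holds for every mean vector. Finally, `ROAILUCB` is interval-certifying and dependence-proof, and it supplies termination. A union bound over the two procedures proves Theorem 1. ∎

## Appendix B. Sample Complexity Analysis: Proof of Theorem 2

Work on the event of Lemma 1. We first show that, at step 3 of each stage,
$$|R_z(x)-R_y(x)|\le2\epsilon\qquad(x\in\mathcal C,\ z\in B).\tag{4}$$
The sets $B,\mathcal C,\mathcal R,\mathcal T$ only shrink. So, for an inactive arm $i$, all possible values of $|z_i-x|$ lie strictly on one side of $\mathcal R$. Replacing $z_i$ by $y_i$ therefore leaves $R_z(x)$ unchanged. Make this replacement for each inactive arm in turn. The remaining coordinates are within $2\epsilon$ of those of $y$, which proves (4).

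Consider the first stage with $\epsilon<\Delta/(4k+4)$. By (2), (3) and (4), all of $\mathcal T$ is within $\Delta/2+2k\epsilon$ of $\theta$. Each active interval is at distance at least $\Delta-2\epsilon>\Delta/2+2k\epsilon$ from $\theta$. Inactive intervals already miss $\mathcal T$. The procedure therefore stops by this stage, and it only uses $\epsilon\ge\Delta/(8k+8)$.

Next, suppose that arm $i$ remains active after step 5 of some stage. By (3), (4) and the Lipschitz bounds on $\varphi$ and $R_y$, either
$$|y_i-\theta|\le2\epsilon+2(k+1)\lambda\epsilon+2k\epsilon\qquad\text{or}\qquad\big||y_i-\mu|-D\big|\le4\epsilon+4\lambda\epsilon.$$
In both cases $d_i'\le4(k+1)\lambda\epsilon$. So, after stage $0$, step 1 never refines arm $i$ beyond $\max\{\Delta,d_i'/\lambda\}/(8k+8)$.

Let $\ell=\log(n/(\delta\Delta))$. Refining an arm to $\epsilon'\ge\Delta/(8k+8)$ takes $O(1+\ell/\epsilon'^2)$ pulls in total. This bounds the cost of step 1. Step 2 costs $O(n+g\ell/(\lambda\Delta)^2)$ for All and Subset. For Pooled, summing the geometrically growing stage costs gives $O(\ell/\Delta^2)$. Alternating with `ROAILUCB` changes the total by a constant factor. ∎

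## Appendix C. Elimination Algorithms: Proof of Theorem 3

In Appendices C to E we may assume $T<\infty$. We use Lemma 1 of Kaufmann et al. (2016) in the following form. If an event $A$ is determined by the seed and the history up to a bounded stopping time, and $N_i$ counts the pulls of arm $i$ up to that time, then
$$\tfrac12\sum_i\mathbb E_y[N_i]\,(y_i-z_i)^2\ \ge\ \operatorname{kl}(\mathbb P_y(A),\mathbb P_z(A)).\tag{5}$$
Here $\operatorname{kl}$ is the binary relative entropy. For such events, $\mathbb P_z(A)$ is continuous in $z$.

Fix an arm $i$ and put $t=\lfloor L/(4(\Delta_i^*)^2)\rfloor$. Let $A$ be the event that arm $i$ is pulled at most $t$ times during the entire run. For an elimination algorithm, $A$ is determined by the seed and the first $t$ rounds.

**Pivotal vectors.** Call $z$ *pivotal* if arbitrarily small changes of $z_i$ alone produce two instances $z^+,z^-$ with different outlier sets. We claim that then $\mathbb P_z(A)\le2\delta$.

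On $A$, the run is determined by the seed, the first $t$ rewards of arm $i$, and the other sequences. The law of these data under $z^\pm$ tends in total variation to their law under $z$. Every run fails to return at least one of $S(z^+)$ and $S(z^-)$. Hence $\mathbb P_z(A)\le2\delta+o(1)$, which proves the claim.

**A pivotal vector near $y$.** We construct pivotal vectors with $\|z-y\|_2^2\le d_i^2+\Delta^2+o(1)$. The quantities $d_i,\Delta,D$ are continuous in $y$. After an arbitrarily small perturbation, we may thus assume that the deviations $|y_j-\mu|$ are distinct.

Let $e$ be an arm nearest to $\theta$. Since $\Delta<D/2$ and $k\ge2$, we have $y_e>\mu+3D/2$, and the nearest critical point of $e$ is $\theta$. Moving an arm within $(\mu+D,\infty)$ changes neither $\mu$ nor $D$.

If $\theta$ is a nearest critical point of arm $i$, move arm $i$ to $\theta$. The result is pivotal. Otherwise $i\ne e$. Take a small $\eta>0$ and consider two cases.

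- *The nearest critical point is $\mu$.* Unless $i$ is already the median arm, move it to $\mu-\eta\operatorname{sign}(y_i-\mu)$. It is now the median arm, and the arm attaining the MAD is unchanged. Locally, the threshold has slope $1\pm k\ne0$ in $z_i$.
- *The nearest critical point is $\mu\pm D$.* Unless $i$ already attains the MAD, move it to distance $\eta$ past that critical point. It now attains the MAD, and the median is unchanged. Locally, the threshold has slope $\pm k$ in $z_i$.

In both cases the threshold has changed by $O(\eta)$. Now move arm $e$ onto the new threshold. Small changes of $z_i$ put the threshold on either side of $z_e$, and no other arm is at the threshold. The vector is therefore pivotal. Letting $\eta\to0$ gives the required distance.

**Conclusion.** Apply (5) at the end of round $t$, or at termination if that is earlier. Each arm has then been pulled at most $t$ times, so
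$$\operatorname{kl}(\mathbb P_y(A),\mathbb P_z(A))\le t(\Delta_i^*)^2+o(1)\le L/4+o(1).$$
For $\delta\le0.01$ we have $\operatorname{kl}(1/2,2\delta)\ge\frac12\log\frac1{8\delta}>L/4$. Hence $\mathbb P_y(A)<1/2$.

So, with probability at least $0.49$, we have $\tau\le T$ and arm $i$ receives more than $L/(4(\Delta_i^*)^2)$ pulls. Summing over arms gives
$$T\ge\mathbb E_y[\tau\mathbf 1_{\tau\le T}]\ge\frac{0.49\,hL}{4\Delta^2}\ge\frac{hL}{9\Delta^2}.\qquad∎$$

## Appendix D. The Geometry Behind the Cube Root

### D.1 Supporting Definition and Lemma

Say that $z$ *flips* $y$ if $z_i<\theta(z)$ for some $i\in S(y)$, or $z_i>\theta(z)$ for some $i\notin S(y)$. This is an open condition, and it implies $S(z)\ne S(y)$. It holds whenever arms $a,b$ are unmoved and $\theta(z)\notin[y_a,y_b]$.

We need perturbations that still work when some arms cannot be moved.

**Definition 3.** Fix finite radii $r_i\ge0$ and at most three sets of arms, called *pools*. A set $F$ is *light* if $|F\cap P|\le|P|/4$ for every pool $P$. The radii and pools form an *attack* if, for every light $F$, some $z$ flips $y$ and satisfies $z_i=y_i$ on $F$ and $|z_i-y_i|\le r_i$ for all $i$.

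By Markov's inequality, a random set $F$ satisfies
$$\mathbb P(F\text{ is not light})\le12\max_i\mathbb P(i\in F).\tag{6}$$

**Lemma 2.** Let $v\in\mathbb R^n$, $c\in\mathbb R$, $u>0$ and $G\subseteq[n]$. Suppose that at most $|G|$ indices outside $G$ have $|v_i-c|<u$. Then either setting all coordinates in $G$ to $c+u$ makes the median at least $c+u$, or setting them all to $c-u$ makes it at most $c-u$.

*Proof.* Let $n_+$ and $n_-$ count the indices outside $G$ with $v_i\ge c+u$ and $v_i\le c-u$, respectively. By assumption, $n_++n_-\ge n-2|G|$. So $(n_++|G|)+(n_-+|G|)\ge2m-1$, and one of the two terms is at least $m$. ∎

### D.2 Existence of an Attack

**Lemma 3.** There is a constant $\kappa\in(0,1]$, depending only on $k$, with the following property. Let $y$ be two-sided, let $1\le g\le h$, and let $\rho_1,\dots,\rho_n\in(0,\infty]$ satisfy
$$K:=\Delta^2\sum_i\rho_i^{-2}\le\kappa\,\Psi(g,\Lambda).$$
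Then there is an attack with $r_i\le\rho_i$ for all $i$. Moreover, there are a set $J$ and a number $w\ge0$ such that
$$r_i\le2w\Delta\ \text{ for }i\notin J,\qquad |J|+w^2K\le1+g/100.\tag{7}$$

*Proof.* Translate and rescale so that $\mu=0$ and $\Delta=1$. Then $\theta=kD$. All radii not specified below are zero.

**Step 1: single-arm attacks.** Suppose that $\rho_i\ge|y_i-\theta|+3$ for some $i$. If $i\notin S(y)$, move it to $\theta+3>y_b$. If $i\in S(y)$, move it to $\theta-3<y_a$. A formerly normal arm now lies strictly above a former outlier, so the result flips $y$. Take the single pool $J=\{i\}$, with $r_i=|y_i-\theta|+3$ and $w=0$.

We may therefore assume that
$$\rho_i<|y_i-\theta|+3\quad\text{for all }i.\tag{8}$$
Call an arm *sharp* if $\rho_i<5$. By (8), arms $a$ and $b$ are sharp. There are fewer than $25K$ sharp arms, so $K>1/25$. No sharp arm will be moved below.

**Step 2: many arms can move far.** Put
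$$w=\min\{400K,16\Lambda\}\ge16,\qquad W=5(k+1)w,\qquad s=\lceil8w^2K\rceil\le9w^2K.$$
The hypothesis on $K$ gives
$$w^2K\le400^2\min\{K^3,\Lambda^2K\}\le400^2\kappa g.\tag{9}$$
Call arm $i$ *loose* if $\rho_i\ge d_i+W$. A loose arm contributes at most $1$ to $h$. Any other arm has $\rho_i<(1+W)\max\{1,d_i\}$, so it contributes at most $(1+W)^2\rho_i^{-2}$. Hence there are at least $h-(1+W)^2K$ loose arms. By (9), for small enough $\kappa$ this number is at least $2s$, and also $s+w^2K\le g/100$.

By (8), $\theta$ is not a nearest critical point of a loose arm. Every arm satisfies $|y_i-\theta|\le d_i+(k+1)D$. Applying this and (8) to a loose arm gives $W<(k+1)D+3$, and therefore
$$D>4w.$$

We can thus choose a set $J$ of $s$ loose arms that are either all nearest to $\{-D,D\}$ or all nearest to $0$. Set $r_i=d_i+w$ on $J$. All other radii will be at most $2w$, so (7) will hold.

**Step 3: $J$ is nearest to $\{-D,D\}$.** Use the single pool
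$$P=J\cup\{i\text{ not sharp}:\ \big||y_i|-D\big|<2\},$$
with $r_i=4$ on $P\setminus J$. Let $F$ be light and let $G=P\setminus F$. Since $|P|\ge s\ge50K$, the number of arms outside $G$ with $\big||y_i|-D\big|<2$ is at most
$$25K+|P|/4\le3|P|/4\le|G|.$$
Apply Lemma 2 with $v_i=|y_i|$, $c=D$ and $u=2$, keeping the sign of each moved arm. The moves respect the radii. The median remains $0$, and the MAD changes by at least $2$. The threshold therefore changes by at least $4$, which flips $y$.

**Step 4: $J$ is nearest to $0$.** The first pool is
$$P_0=J\cup\{i:\ |y_i|<w,\ \rho_i\ge2w\},$$
with $r_i=2w$ on $P_0\setminus J$. All its arms have $|y_i|\le D/2$. At most $4w^2K\le|P_0|/2$ arms have $\rho_i<2w$. So, for light $F$, Lemma 2 applies with $v=y$, $c=0$, $u=w$ and $G=P_0\setminus F$.

Move these arms along the straight path to the vector given by that lemma. The median varies continuously from $0$, so it covers all of $[0,w]$ or all of $[-w,0]$. Now let $x_+\in[0,w]$ and $x_-\in[-w,0]$ be any two points fixed in advance. For one of them, call it $x$, the path contains a vector $z'$ with median $x$. This vector respects the radii and differs from $y$ only on $P_0\setminus F$. Moreover,
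$$|y_i-x|,\ |z_i'-x|\le D/2+w<D-w\qquad(i\in P_0).\tag{10}$$
It remains to choose $x_\pm$.

*Case $w=16\Lambda$.* By maximality of the plateau, we can choose $x_\pm$ with $\varphi(x_\pm)\notin[y_a,y_b]$. Since $R_y(x)\ge D-w$, (10) shows that the moved arms have deviation below $R_y(x)$ both before and after moving. So $D(z')=R_y(x)$ and $\theta(z')=\varphi(x)$. Thus $z'$ flips $y$.

*Case $w=400K$.* If the median is $x$, the MAD that would preserve the threshold is $D-x/k$. For $|x|\le w$, define
$$P(x)=\big\{i:\ \big||y_i-x|-(D-x/k)\big|<2\big\}.$$
The function $x\mapsto|y_i-x|+x/k$ has two linear pieces, each with slope at least $1/2$ in absolute value. A fixed arm therefore belongs to $P(x)$ for a set of $x$ of measure at most $16$. The sharp arms together exclude a set of measure less than $16\cdot25K=w$. So we can choose $x_\pm$ such that neither $P(x_+)$ nor $P(x_-)$ contains a sharp arm. Take these two sets, which may be empty, as the other pools, with $r_i=4$ on both.

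Since $D-x/k-2\ge D-w$, (10) shows that both pools are disjoint from $P_0$. It also shows that $P(x)$ is unchanged when $y$ is replaced by $z'$ in its definition. Apply Lemma 2 with
$$v_i=|z_i'-x|,\qquad c=D-x/k,\qquad u=2,\qquad G=P(x)\setminus F,$$
keeping each moved arm on its side of $x$. The hypothesis holds because $F$ is light, and each move has length at most $4$. The resulting vector $z$ has median $x$, and
$$|\theta(z)-\theta|=k\,|D(z)-(D-x/k)|\ge4.$$
Thus $z$ flips $y$. ∎

## Appendix E. Lower Bounds: Proof of Theorem 4

Let $N_i$ count the pulls of arm $i$ up to time $\min\{\tau,T\}$. Then $\sum_i\mathbb E_yN_i\le T$.

### E.1 Unrestricted Algorithms

Obtain $z$ by moving arm $b$ to $\theta-3\Delta$, a distance of at most $5\Delta$. This flips $y$. The event $\{\tau\le T,\ \hat S=S(y)\}$ has probability at least $0.98$ under $y$. It has probability at most $\delta$ under every instance near $z$, and so also under $z$. By (5),
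$$25\Delta^2T/2\ge\operatorname{kl}(0.98,\delta)\ge0.98L-\log2\ge0.8L.$$
This proves (a). ∎

### E.2 Interval-Certifying Algorithms

The ratio $\operatorname{kl}(1/25,\delta)/L$ is positive and continuous on $(0,0.01]$, and it tends to $1/25$ as $\delta\to0$. So there is a universal $c_0>0$ with $\operatorname{kl}(1/25,\delta)>c_0L/2$. Set $\rho_i^2=c_0L/\mathbb E_yN_i$. Then $K\le\Delta^2T/(c_0L)$, and it suffices to show that $K>\kappa\Psi(h,\Lambda)$.

Suppose not, and take the attack from Lemma 3 with $g=h$. If $y_i$ is replaced by $y_i+r_i$, the coverage requirement gives the event $\{\tau\le T,\ y_i+r_i\notin I_i\}$ probability at most $\delta$. By (5) and $r_i\le\rho_i$, its probability under $y$ is below $1/25$. The same holds for $y_i-r_i$.

On $\{\tau\le T\}$, let
$$F=\{i:[y_i-r_i,y_i+r_i]\not\subseteq I_i\},$$
and let $F=\emptyset$ otherwise. By (6), $F$ fails to be light with probability at most $0.96$. On the other hand, $\mathbb P_y(\tau\le T,\ y\in B)\ge0.98$.

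So, with positive probability, the algorithm stops with $y\in B$ and $F$ light. The attack then gives a vector $z\in B$ that flips $y$. This contradicts the constancy of $S$ on $B$ and proves (b). ∎

### E.3 Dependence-Proof Algorithms

Put $g=\min\{h,L\}$. If $L\le14$, then $\Psi(g,\Lambda)\le14$ and part (a) suffices. Assume $L>14$.

Let $p=1/200$ and $\rho_i^2=pL/(40\,\mathbb E_yN_i)$. Then $K\le8000\Delta^2T/L$. Suppose for a contradiction that $K\le\kappa\Psi(g,\Lambda)$, and take the attack, $J$ and $w$ from Lemma 3.

**Step 1: few arms are heavily sampled.** Let $X=\{i:N_ir_i^2>L/40\}$. Markov's inequality gives
$$\mathbb P_y(i\in X)\le p\,r_i^2/\rho_i^2\le p.$$
By (7), $\mathbb E_y|X\setminus J|\le4pw^2K$. So $|X\setminus J|\le w^2K$ with probability at least $0.98$. Put $M=1+L/100$. By (7) again, the event
$$E=\{\tau\le T,\ \hat S=S(y),\ |X|\le M\}$$
has probability at least $0.96$.

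**Step 2: one light set often contains them.** Let $Z$ be an independent random set that contains each arm independently with probability $p$. By (6), $X\cup Z$ fails to be light with probability at most $24p=0.12$. For fixed sets $X_0\subseteq F$ with $|X_0|\le M$,
$$\mathbb P(X_0\cup Z=F)=p^{|F|-|X_0|}(1-p)^{n-|F|}\le p^{-M}\,\mathbb P(Z=F).$$
Consequently,
$$\tfrac12\le\mathbb P_y(E,\ X\cup Z\text{ light})\le p^{-M}\sum_{F\text{ light}}\mathbb P(Z=F)\,\mathbb P_y(E,\ X\subseteq F).$$
So some deterministic light set $F$ has $\mathbb P_y(E,\ X\subseteq F)\ge p^M/2$.

Let $z$ be the vector that the attack gives for this $F$. Set $t_i=T$ if $i\in F$ or $r_i=0$, and $t_i=\lfloor L/(40r_i^2)\rfloor$ otherwise. Then $t_i(z_i-y_i)^2\le L/40$ for all $i$. Perturb $z$ slightly so that it is an instance, still flips $y$, and satisfies
$$v_i:=t_i(z_i-y_i)^2\le L/20.$$
Let $A$ be the event that the algorithm returns $S(y)$ after at most $t_i$ pulls of each arm $i$. It contains $E\cap\{X\subseteq F\}$, so
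$$\mathbb P_y(A)\ge p^M/2.\tag{11}$$

**Step 3: the arms of $z$ can jointly imitate $y$.** Let $\pi_i$ and $\pi_i'$ be the laws of the first $t_i$ rewards under the means $y_i$ and $z_i$. Let $G_i=\{d\pi_i/d\pi_i'\le\delta^{-1/2}\}$. Under $\pi_i$, the log-likelihood ratio has law $\mathcal N(v_i/2,v_i)$. Hence
$$\pi_i(G_i^c)\le\exp\Big(-\frac{(19L/40)^2}{L/10}\Big)\le\delta^2.$$

Consider the measure $\nu=\sqrt\delta\,\bigotimes_i(\pi_i|_{G_i})$, and let $\alpha<1$ be its total mass. Its marginals satisfy $\nu_i\le\sqrt\delta\,\pi_i|_{G_i}\le\pi_i'$. Therefore
$$\Pi=\nu+(1-\alpha)\bigotimes_i\frac{\pi_i'-\nu_i}{1-\alpha}$$
is a probability measure with marginals $\pi_i'$. Extend each sequence with independent $\mathcal N(z_i,1)$ rewards. This is a permitted joint law for the instance $z$, and under it $A$ is an error.

The event $A$ depends only on the seed and the first $t_i$ rewards of each arm. Since $\Pi\ge\nu$,
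$$\delta\ge\sqrt\delta\,\big(\mathbb P_y(A)-n\delta^2\big).$$
As $\delta\le\min\{1/n,0.01\}$, this gives $\mathbb P_y(A)\le1.1\sqrt\delta$. Combining with (11),
$$(1+L/100)\log200\ge L/2-\log2.2.$$
This is false for $L>14$, which proves (c). ∎

## Appendix F. Tightness: Proof of Theorem 5

**Parameters of the instance.** Each sign is taken by at most $Q+m/2+3/2\le0.3n$ means. So $\mu=0$, the core has at least $0.4n$ arms, and $0.4n\le h\le n$. Every tooth is within $1/400$ of $\pm1$.

For $|j|\le Q$, let $x_j=kj\gamma$. The interval $[l_j,u_j]$ has centre $x_j$ and radius $1-j\gamma$. It contains the core, $Q-j+1$ lower teeth and $Q+j+1$ upper teeth. These are exactly $m$ arms, two of which lie at the endpoints. Hence
$$R_y(x_j)=1-j\gamma,\qquad\varphi(x_j)=k.$$
In particular, $D=1$ and $\theta=k$. The instance is two-sided, with gap $\Delta=1/n<D/2$.

Consecutive points $x_j$ are $k\gamma$ apart. The Lipschitz bound therefore gives
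$$|\varphi(x)-\theta|\le(k+1)k\gamma/2=\Delta/4\qquad\text{for }|x|\le x_Q=\frac{Q\Delta}{2k+2}.$$
So (2) holds for every $\lambda\le Q$.

At $x=x_Q+2\Delta$, only the core and the upper teeth can be strictly closer to $x$ than $l_Q$ is. These are $m-1$ arms. Hence $R_y(x)\ge x-l_Q$, and $\varphi(x)\ge\theta+2(k+1)\Delta$. Likewise, at $x=x_{-Q}-2\Delta$ we have $R_y(x)\ge u_{-Q}-x$, and $\varphi(x)\ge\theta+2(k-1)\Delta$. Both points are outside the plateau, so
$$1+\frac Q{k+1}\le\Lambda\le5+\frac Q{k+1}.$$
The four lower bounds now follow from Theorems 3 and 4.

**Upper bounds.** Since $\delta\le1/n=\Delta$, we have $\log(n/(\delta\Delta))\le3L$. The bound for elimination algorithms follows from (1).

For the other classes we use Theorem 2 with $1\le\lambda\le\min\{Q,n^{1/3}\}$. Its sum over arms has three parts.

- The core and the arms at $\pm3/2$ have $d_i'\ge1/2$. They contribute at most $4n\lambda^2\le4/\Delta^2$.
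- The two arms next to the threshold contribute $2/\Delta^2$.
- A tooth of index $j$ has $d_i'\ge|j|\gamma$. The teeth contribute
$$O\Big(\Delta^{-2}\Big(1+\sum_{j\ge1}\min\{1,\lambda^2/j^2\}\Big)\Big)=O(\lambda/\Delta^2).$$

Also $n\le\Delta^{-2}$. So, with probability at least $1-\delta$,
$$\tau=O\big((g/\lambda^2+\lambda)\,L/\Delta^2\big).$$
For $1\le g\le n$, the choice $\lambda=\min\{Q,g^{1/3}\}$ makes this $O(\Psi(g,Q)L/\Delta^2)$.

Use All, with $g=n$, for the interval-certifying class. For the dependence-proof class, use Subset with $g=L$ if $L\le n$, and All otherwise. Use Pooled, with $g=1$, for the unrestricted class. By Theorem 1, each algorithm belongs to the required class. ∎
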